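\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WAIC}{{\rm WAIC}}
\newcommand{\dist}{{\rm dist}}

\title{Asymptotic Equivalence of Bayes Cross Validation and WAIC without the Relatively Finite Variance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Watanabe proved that Bayes cross-validation and the widely applicable information criterion (WAIC) are asymptotically equivalent in singular models, provided that the optimal density is unique and the log density ratio has a relatively finite variance. Both conditions concern the unknown true distribution, and both can fail when the model is misspecified. We remove them and prove two theorems. First, in strict Bayes estimation, the difference between the cross-validation loss and WAIC is $O_p(n^{-3/2})$ under the remaining analyticity assumptions alone, where $n$ is the sample size. More precisely, if the variance of the log density ratio is bounded by a multiple of the $\kappa$th power of its mean, with rational $0\le\kappa<1$, then the difference multiplied by $n^{1+1/(2-\kappa)}$ converges in law. This order cannot be improved for any such $\kappa$. At every inverse temperature other than one, the difference can be as large as $1/n$. Second, we obtain the joint limit law of the generalization error and the cross-validation error. It shows that the relatively finite variance is necessary for their sum to be of order $1/n$.
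\end{abstract}

\section{Introduction}

A true distribution is singular for a statistical model when the average log loss does not have a single nondegenerate minimum, and it is unrealizable when it lies outside the model. Neural networks and mixture models fitted to real data may be in both situations at once. The posterior distribution then need not be close to a normal distribution, and Stone's classical argument \cite{Stone}, which connects cross-validation with an information criterion, does not apply.

Singular learning theory provides a substitute. Watanabe \cite{W2010} proved that the Bayes leave-one-out cross-validation loss and WAIC differ by $O_p(n^{-2})$ at inverse temperature $\beta=1$, and by $O_p(n^{-3/2})$ at any $\beta$. Since the penalty for one parameter has order $1/n$, these differences are negligible. He also proved that, at $\beta=1$, the generalization error and the cross-validation error add up to $2\lambda/n+o_p(1/n)$, where $\lambda$ is the real log canonical threshold. Besides analyticity, the proofs need the optimal density to be unique and the variance of the log density ratio to be bounded by a multiple of its mean. The latter property is called the relatively finite variance.

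Later studies refined the comparison within this setting. A second order theory was constructed for regular models \cite{W2015}, and higher cumulants were computed for some realizable singular models \cite{Kariya}. The general theory, as reviewed in \cite{W2022}, keeps the variance condition. Outside it, two special cases have been analyzed. Watanabe \cite{Wren} gave a one-parameter example whose average learning curve has order $n^{-2/3}$. Nagayasu and Watanabe \cite{NW} treated finitely many optimal densities, each satisfying the condition locally, and found that the free energy contains $\sqrt n$ times the maximum of a Gaussian vector. They left as future problems the behavior of the generalization loss as a random variable and the asymptotic equivalence for WAIC, both in their case and when the condition is removed altogether. We know of no earlier solution of these problems.

In this paper, we remove the condition altogether, together with the uniqueness of the optimal density. Suppose that the variance of the log density ratio is at most a constant times the $\kappa$th power of its mean, where $\kappa\in[0,1)$ is rational, and put $\tau=1/(2-\kappa)$. The choice $\kappa=0$, $\tau=1/2$ is always possible. We prove two theorems. First, the difference between the cross-validation loss and WAIC converges in law after multiplication by $n^{\tau+1}$ if $\beta=1$, and by $n^{\tau+1/2}$ in general. Hence, at $\beta=1$, it is always $O_p(n^{-3/2})$. Second, the generalization error and the cross-validation error converge jointly in law after multiplication by $n^{\tau}$. All limits are expressed by one convex functional of a Gaussian process. Examples show that all the orders are attained.

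The proof in \cite{W2010} bounds posterior cumulants by posterior moments. In our setting the fourth moment may have order $1/n$, so that cancellation inside the cumulant is indispensable. We obtain it by showing that the cumulants are asymptotically the derivatives of the maximum log likelihood, and that this maximum is smooth at almost every sample path of the Gaussian process.

Section 2 fixes the setting and collects tools from subanalytic geometry. Section 3 recalls the cross-validation and the functional cumulants. The theorems are proved in Section 4. Section 5 shows that they are sharp and discusses their scope, and Section 6 concludes.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Symbol & Meaning & Defined in\\
\hline
$K(w)$, $\sigma^2(w)$ & mean and variance of log density ratio & eq.~(\ref{eq:K})\\
$\kappa$, $\tau$, $\gamma$ & variance exponent and derived exponents & eqs.~(\ref{eq:kappa}), (\ref{eq:tau})\\
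\hline
$\WAIC(n)$ & information criterion & eq.~(\ref{eq:WAIC})\\
$C_vL(n)$ & cross-validation loss & eq.~(\ref{eq:CV})\\
$B_g(n)$, $C_v(n)$ & generalization and cross-validation errors & eq.~(\ref{eq:errors})\\
$Y_k(n)$ & functional cumulant & eq.~(\ref{eq:F})\\
\hline
$\xi_n$, $\xi$ & empirical and Gaussian processes & eq.~(\ref{eq:xi})\\
$\Phi_h$, $M_h$ & log partition function and maximum & eq.~(\ref{eq:PhiM})\\
$\Psi$ & scaled limit of the maximum & eq.~(\ref{eq:Psi})\\
$y_k$ & limit of scaled functional cumulant & eq.~(\ref{eq:yk})\\
\hline
\end{tabular}
\end{center}
\caption{Main symbols}\label{table:symbols}
\end{table}

\section{Bayes Learning Theory}

We use the notation of \cite{W2010} as far as possible. The main symbols are collected in Table \ref{table:symbols}.

\subsection{Framework of Bayes Learning}

Let $X,X_1,\dots,X_n$ be independent random variables with a common density $q(x)$ on $\RR^N$. A model $p(x|w)$ and a prior density $\varphi(w)$ are given for $w\in W\subset\RR^d$. For a fixed $0<\beta<\infty$, we write $\EE_w[\;\;]$ for the average under the posterior distribution, which is proportional to $\prod_{i}p(X_i|w)^\beta\varphi(w)$. The average over $X$ is written $\EE_X[\;\;]$. The generalization loss, the training loss, and the functional variance are
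\begin{align*}
B_gL(n)&=-\EE_X\bigl[\log\EE_w[p(X|w)]\bigr],\\
B_tL(n)&=-\frac1n\sum_{i=1}^n\log\EE_w[p(X_i|w)],\\
V(n)&=\sum_{i=1}^n\Bigl\{\EE_w[(\log p(X_i|w))^2]-\EE_w[\log p(X_i|w)]^2\Bigr\},
\end{align*}
and the information criterion is
\begin{equation}\label{eq:WAIC}
\WAIC(n)=B_tL(n)+\frac{\beta}{n}V(n).
\end{equation}

\subsection{Notation and Assumptions}

We suppose that $L(w)=-\EE_X[\log p(X|w)]$ is finite, and fix one of its minimizers $w_0$. Put
\[
L_0=L(w_0),\quad L_n=-\frac1n\sum_{i=1}^n\log p(X_i|w_0),\quad
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},
\]
and
\begin{equation}\label{eq:K}
K(w)=\EE_X[f(X,w)]\ge0,\qquad \sigma^2(w)=\EE_X[f(X,w)^2]-K(w)^2 .
\end{equation}
The set of optimal parameters is $W_0=\{w\in W;K(w)=0\}$. Different points of $W_0$ are allowed to give different densities.

\vskip3mm\noindent
{\bf Assumptions.}\\
(1) $W$ is a compact subanalytic set, for example a compact set given by finitely many analytic inequalities.\\
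(2) $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ is analytic and $\varphi_2$ is of class $C^\infty$ near $W$, with $\varphi_1\ge0$ and $\varphi_2>0$ on $W$. The support of the prior is $W$.\\
(3) The map $w\mapsto f(\cdot,w)$ is an $L^8(q)$ valued analytic function near $W$. That is, it is locally the sum of a power series that converges absolutely in $L^8(q)$.

\vskip3mm\noindent
{\bf Remark.} These are the first three assumptions of \cite{W2010}, and they are in force throughout. The condition on the support is only a normalization. The support is the closure of $O=\{w\in{\rm int}\,W;\varphi_1(w)>0\}$, which is again compact and subanalytic, so it can be taken as $W$. The fourth assumption of \cite{W2010} is equivalent to
\begin{equation}\label{eq:rfv}
\sigma^2(w)\le C K(w)\qquad(w\in W).
\end{equation}
We do not assume eq.~(\ref{eq:rfv}).

\vskip3mm
Below, $C$ denotes a constant which may change from line to line, and $h>0$ is a small parameter, eventually equal to $n^{-1/2}$. Constants never depend on $h$ or $n$, and statements involving $h$ are meant for all sufficiently small $h$. We write $B(s,r)$ for an open ball and $\mu$ for a multi-index.

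\subsection{Subanalytic Geometry}

By {\it subanalytic} we mean globally subanalytic, that is, definable in the o-minimal structure $\RR_{\rm an}$. By {\it definable} we mean definable in the larger o-minimal structure $\RR_{\rm an,exp}$. Both classes are closed under first order definitions, such as maximization over $W$. The restriction to $W$ of a function analytic near $W$ is subanalytic. We use the following known facts. For (F1) and (F2), see \cite{vdD,vdDM}.

\vskip2mm\noindent
(F1) A bounded definable function of $t>0$ has a limit as $t\to0$. A subanalytic function of $t>0$ either vanishes for small $t$, or is asymptotic to $ct^a$ with $c\ne0$ and rational $a$.\\
(F2) A definable function is of class $C^r$ on each cell of a finite cell decomposition, which can be made compatible with finitely many given definable sets. A subanalytic function is analytic on each cell of such a decomposition. The number of connected components is bounded in a definable family. A definable family of nonempty sets has a definable selection. A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.\\
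(F3) If the members of a subanalytic family of sets have finite volume, then the volume is a polynomial in subanalytic functions of the parameter and their logarithms \cite{CLR}. Hence a finite integral of a nonnegative subanalytic function is a definable function of its parameters.

\vskip2mm
Let $Q\subset\RR^J$ be a bounded open cube or ball. We call a subset of $\overline Q$ {\it thin} if it is closed, definable, and of dimension less than $J$. The next lemma consists of standard consequences of these facts. The argument for (3) goes back to Yomdin and Gromov \cite{Yomdin,Gromov}.

\begin{Lemma}\label{lem:tame}
(1) For a definable family of thin sets, there is a constant $C$ such that the $\varrho$-neighborhood of each member has measure at most $C\varrho$ for $0<\varrho<1$.\\
(2) Let $\{E_h\}_{h>0}$ be a definable family of thin sets. Then the set $E_0$ of all limits of sequences $s_m\in E_{h_m}$ with $h_m\to0$ is thin. A compact set disjoint from $E_0$ is disjoint from $E_h$ for small $h$.\\
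(3) Let $\{u_a\}$ be a definable family of functions on $Q$, and let $r\ge1$. There are a definable family of thin sets $E_a\supset\partial Q$ and a constant $C$ such that $u_a$ is $C^r$ on $Q\setminus E_a$ and
\[
|\partial^\mu u_a(s)|\le C\,\dist(s,E_a)^{-|\mu|}\sup_Q|u_a|\qquad(|\mu|\le r).
\]
(4) Let $\{u_h\}_{h>0}$ be a uniformly bounded definable family of functions on $Q$. For almost every $s_0\in Q$ and every $r$, $u_h$ converges in $C^r$ on some neighborhood of $s_0$ as $h\to0$.
\end{Lemma}
\noindent(Proof) (1) Thicken the set by $[-\varrho,\varrho]$ in one coordinate at a time. At each stage, the sets form a definable family, so they meet each line parallel to the next axis in a bounded number of intervals. Each stage therefore adds measure $O(\varrho)$, and the initial measure is zero.

(2) The set $E=\{(h,s);s\in E_h\}$ has dimension at most $J$, and $\{0\}\times E_0\subset\overline E\setminus E$. The last assertion follows from compactness.

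(3) Choose finitely many unit vectors $v$ such that, for each $j\le r$, the operators $\partial_v^j$ span all derivatives of order $j$. By (F2), we can choose $E_a$ so that, on each component of $Q\setminus E_a$, the function $u_a$ is $C^{r+1}$ and no $\partial_v^ju_a$ with $j\le r+1$ changes sign. On the segment through $s$ with direction $v$ and half-length $\dist(s,E_a)$, the derivatives up to order $r$ are then monotone. If a function is bounded by $A$ on $(-t,t)$ and has a monotone derivative, then the derivative is bounded by $4A/t$ on $(-t/2,t/2)$. Apply this $r$ times.

(4) Use (3) with $r+1$, and then (2). Near any $s_0\notin E_0$, the functions $u_h$ are bounded in $C^{r+1}$. They converge pointwise by (F1), hence in $C^r$. (Q.E.D.)

\begin{Lemma}\label{lem:energy}
Let $D\ge0$ be a function on $W$ which has a zero and has Lipschitz constant at most $c/h$. Let $U$ be a continuous function with $|U-\beta D/h|\le 1+\beta D/(2h)$. Then
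\[
h^{C}\le\int e^{-U}\varphi\,dw\le e,\qquad
\frac{\int D^k e^{-U}\varphi\,dw}{\int e^{-U}\varphi\,dw}\le C_k\Bigl(h\log\frac1h\Bigr)^k ,
\]
where the constants depend on $D$ and $U$ only through $c$.
\end{Lemma}
\noindent(Proof) We first show that the prior mass of $B(w,r)$ is at least $r^C$ for all $w\in W$ and small $r$. Put
\[
m(r)=\inf_{w\in W}\ \max_{w'\in W,\ |w'-w|\le r/2}\ \min\{\varphi_1(w'),\dist(w',\RR^d\setminus O)\}.
\]
This is positive, because $O$ contains a finite $r/2$-net of $W$. By (F1), $m(r)\ge r^C$ for small $r$. Since $\varphi_1$ is Lipschitz, $B(w,r)\cap O$ contains a ball, with radius a constant multiple of $\min\{r,m(r)\}$, on which $\varphi_1\ge m(r)/2$. The claim follows.

On the ball of radius $h^2$ about a zero of $D$, the function $U$ is bounded. This gives the lower bound of the integral. Moreover $U\ge\beta D/(2h)-1$. This gives the upper bound, and shows that the normalized measure of $\{D>ht\}$ is at most $h^{-C}e^{1-\beta t/2}$. Integration over $t$ gives the moments. (Q.E.D.)

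\subsection{Variance Exponent}

\noindent{\bf Definition}. A rational number $\kappa\in[0,1)$ is {\it admissible} if
\begin{equation}\label{eq:kappa}
\sigma^2(w)\le CK(w)^\kappa\qquad(w\in W)
\end{equation}
for some $C$, where $K^0=1$. For an admissible $\kappa$, we put
\begin{equation}\label{eq:tau}
\tau=\frac1{2-\kappa}\in[1/2,1),\qquad \gamma=2\tau-1=\kappa\tau\in[0,1).
\end{equation}

\vskip2mm
The number $\kappa=0$ is always admissible. To find the best exponent, consider the subanalytic function
\begin{equation}\label{eq:S}
S(t)=\max\{\sigma^2(w);\ w\in W,\ K(w)\le t\}.
\end{equation}
If $S(t)\sim ct^a$ as $t\to0$, put $\kappa_*=\min\{a,1\}$. If $S$ vanishes near zero, put $\kappa_*=1$. Then $\kappa_*=1$ if and only if eq.~(\ref{eq:rfv}) holds, and otherwise $\kappa_*$ is the largest admissible number. Also, $\kappa_*>0$ if and only if $\sigma=0$ on $W_0$, which means that the optimal density is unique up to $q$-null sets.

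\vskip3mm\noindent
{\bf Remark.} Inequality (\ref{eq:kappa}) is the Bernstein condition of empirical risk minimization, and $n^{-\tau}$ is the familiar order of upper bounds for the excess risk under it \cite{BM,GM}. Here it is not an additional hypothesis, since every analytic model has an exponent.

\section{Bayes Cross-validation}

Let $\EE_w^{(i)}[\;\;]$ be the posterior average computed from the sample with $X_i$ deleted. The cross-validation loss is
\begin{equation}\label{eq:CV}
C_vL(n)=-\frac1n\sum_{i=1}^n\log\EE_w^{(i)}[p(X_i|w)],
\end{equation}
and the generalization error and the cross-validation error are
\begin{equation}\label{eq:errors}
B_g(n)=B_gL(n)-L_0,\qquad C_v(n)=C_vL(n)-L_n .
\end{equation}
Following \cite{W2010}, we introduce a generating function and the functional cumulants,
\begin{equation}\label{eq:F}
F(\alpha)=\frac1n\sum_{i=1}^n\log\EE_w[p(X_i|w)^\alpha],\qquad Y_k(n)=F^{(k)}(0).
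\end{equation}
Deleting $X_i$ multiplies the posterior density by $p(X_i|w)^{-\beta}$, up to normalization, and $V(n)=nY_2(n)$. Therefore
\begin{equation}\label{eq:identities}
C_vL(n)=F(-\beta)-F(1-\beta),\qquad \WAIC(n)=-F(1)+\beta F''(0).
\end{equation}
These identities, and the idea of comparing them by Taylor expansion, are taken from \cite{W2010}. Under eq.~(\ref{eq:rfv}), it is shown there that $F^{(k)}(\alpha)=O_p(n^{-k/2})$ for $k=2,3,4$. Our task is to determine $F^{(k)}(\alpha)$ without eq.~(\ref{eq:rfv}).

\section{Main Results}

Throughout this section, an admissible $\kappa$ is fixed. We first replace the empirical process by a Gaussian process, and select finitely many of its coordinates which control all directions. Next, we prove that the maximum log likelihood is smooth for almost every value of these coordinates, and transfer this property to the posterior cumulants. The two theorems then follow.

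\subsection{Gaussian Process}

By assumption (3), $W$ is covered by finitely many open cubes, with centers $z_i$ and half-widths $r_i$, such that the Taylor series of $f$ at $z_i$ converges absolutely in $L^8(q)$ at polyradius $8r_i$. For $m=2,4,8$, let ${\cal A}_m$ be the separable Hilbert space of analytic functions $g$ on the union of the cubes such that
\[
\|g\|_{(m)}^2=\sum_i\sum_\mu (mr_i)^{2|\mu|}\Bigl(\frac{\partial^\mu g(z_i)}{\mu!}\Bigr)^2<\infty .
\]
We abbreviate $\|\cdot\|_{(4)}$ to $\|\cdot\|$. The norm $\|\cdot\|_{(2)}$ bounds, up to constants, the supremum and the Lipschitz constant on $W$, as well as each derivative at each point of $W$. The inclusion ${\cal A}_4\subset{\cal A}_2$ is Hilbert--Schmidt, since it multiplies the weighted coefficients by $2^{-|\mu|}$.

Summing the Taylor series gives a version of $f(X,\cdot)$ in ${\cal A}_8$, and Minkowski's inequality gives $\EE_X[\|f(X,\cdot)\|_{(8)}^8]<\infty$. By Fubini's theorem, the choice of version almost surely does not affect posterior averages. Put
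\[
\ell_x=-f(x,\cdot),\qquad \eta_x=\ell_x+K ,
\]
so that $\eta_X$ has mean zero. Let $e_1,e_2,\dots$ be an orthonormal system of eigenvectors of its covariance operator on ${\cal A}_4$, corresponding to all positive eigenvalues $\omega_1,\omega_2,\dots$. Let $H_0$ be their closed span, and let $H=H_0+\RR K$. Then $\eta_X\in H_0$ and $\ell_X\in H$ almost surely. The closures of $H_0$ and $H$ in ${\cal A}_2$ are denoted by $\overline H_0$ and $\overline H=\overline H_0+\RR K$. Define
\begin{equation}\label{eq:xi}
\xi_n=\frac1{\sqrt n}\sum_{i=1}^n\eta_{X_i},\qquad \xi=\sum_j\sqrt{\omega_j}\,Z_je_j,
\end{equation}
where the $Z_j$ are independent standard normal variables.

\begin{Lemma}\label{lem:coupling}
For each $n$, the sample and a copy of $\xi$ can be defined on one probability space so that $\|\xi_n-\xi\|=o_p(n^{-1/3})$.
\end{Lemma}
\noindent(Proof) We use Theorem 1.1 of Zhai \cite{Zhai}. For $n$ independent centered vectors in $\RR^m$ with a common covariance and with norms at most $A$, it states that the quadratic Wasserstein distance between their sum divided by $\sqrt n$ and the normal distribution with that covariance is at most $5\sqrt m A(1+\log n)/\sqrt n$.

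Embed ${\cal A}_4$ isometrically in the sequence space of its weighted Taylor coefficients. Let $\Pi$ be the projection onto the $O((\log n)^d)$ coordinates with $|\mu|\le\log_2n$. Then $\|\eta_X-\Pi\eta_X\|\le\|\eta_X\|_{(8)}/n$. Let $\zeta$ be obtained by centering $1\{\|\eta_X\|\le n^{1/8}\}\Pi\eta_X$. By the eighth moment bound,
\[
\|\zeta\|\le2n^{1/8},\qquad \EE_X[\|\eta_X-\zeta\|^2]\le Cn^{-3/4}.
\]
Thus the normalized sums of $\eta_X$ and of $\zeta$ are at distance $O(n^{-3/8})$. The same holds for the corresponding Gaussian distributions, as is seen from a Gaussian pair with the covariance of $(\eta_X,\zeta)$. Applying Zhai's theorem to $\zeta$, we find that the distance between $\xi_n$ and $\xi$ is $O(n^{-3/8}(\log n)^{1+d/2})$. Finally, draw $\xi$ from its conditional distribution given $\xi_n$ in an optimal coupling. (Q.E.D.)

\begin{Lemma}\label{lem:finite}
There exists $J$ such that $\theta=(e_1,\dots,e_J)$ satisfies
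\[
|g(w)-g(w')|\le C\|g\|_{(2)}\,|\theta(w)-\theta(w')|\qquad(g\in\overline H_0,\ w,w'\in W).
\]
\end{Lemma}
\noindent(Proof) Write $\Delta g(w,w')=g(w)-g(w')$, and fix a point $P\in W\times W$. The local ring of analytic germs at $P$ is Noetherian, so the ideal ${\cal I}$ generated by all $\Delta e_j$ is generated by the first $J$ of them, for some $J$. By Krull's intersection theorem, ${\cal I}=\bigcap_k({\cal I}+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal. The condition $\Delta g\in{\cal I}+\mathfrak m^k$ is a linear condition on finitely many derivatives of $g$, and is therefore closed in ${\cal A}_2$. Hence $\Delta g\in{\cal I}$ for every $g\in\overline H_0$.

Consequently, $\overline H_0$ is the union over $k$ of the closed, convex, symmetric sets
\[
\{g\in\overline H_0;\ |\Delta g|\le k|\Delta\theta|\ \mbox{ on }(W\times W)\cap B(P,1/k)\}.
\]
By Baire's theorem, one of them contains a ball about the origin. This proves the inequality near $P$. Cover $W\times W$ by finitely many such neighborhoods, and take the largest $J$ and $C$. (Q.E.D.)

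\vskip3mm
We fix this $\theta$. Then
\begin{equation}\label{eq:split}
\xi=\xi'+s\cdot\theta ,
\end{equation}
where $s$ is a nondegenerate normal vector in $\RR^J$, independent of $\xi'\in H_0$. (If $H_0=\{0\}$, take $J=1$ and $\theta=0$.) For $u\in\overline H$, define
\begin{equation}\label{eq:PhiM}
\Phi_h(u)=\frac h\beta\log\int\exp\Bigl(\frac\beta h\Bigl(u-\frac Kh\Bigr)\Bigr)\varphi\,dw,\qquad
M_h(u)=\max_{W}\Bigl(u-\frac Kh\Bigr).
\end{equation}
Both functionals are convex, and $\Phi_h$ is smooth. For $k\ge1$, its Fr\'echet derivative $\nabla^k\Phi_h(u)[g^k]$ equals $(\beta/h)^{k-1}$ times the $k$th cumulant of $g$ under the probability distribution proportional to the integrand. For $h=n^{-1/2}$ and $u=\xi_n$, this distribution is the posterior. By Lemma \ref{lem:energy}, uniformly for bounded $u$,
\begin{equation}\label{eq:PhiMclose}
\Phi_h(u)=M_h(u)+O(h\log(1/h)).
\end{equation}

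Every $u\in\overline H_0$ vanishes at $w_0$, and $\sigma^2=\sum_j\omega_je_j^2$. Hence Lemma \ref{lem:finite} and eq.~(\ref{eq:kappa}) give $|u|\le C\|u\|_{(2)}|\theta|$ and $|\theta|\le CK^{\kappa/2}$. A maximizer $w_*$ of $u-K/h$ satisfies $K(w_*)\le hu(w_*)$. It follows that, uniformly for bounded $u\in\overline H_0$,
\begin{equation}\label{eq:scale}
K(w_*)\le Ch^{2\tau},\qquad|\theta(w_*)|\le Ch^\gamma,\qquad 0\le M_h(u)\le Ch^\gamma .
\end{equation}

\noindent{\bf Definition}. For $u\in\overline H$, we put
\begin{equation}\label{eq:Psi}
\Psi(u)=\lim_{h\to0}h^{-\gamma}M_h(u).
\end{equation}

\vskip2mm
The limit exists on $\overline H_0$ by (F1) and eq.~(\ref{eq:scale}). Since $M_h(u+cK)=M_{h/(1-ch)}(u)$ and $M_h(tu)=tM_{th}(u)$, it exists on $\overline H$, and
\begin{equation}\label{eq:homog}
\Psi(u+cK)=\Psi(u),\qquad\Psi(tu)=t^{2\tau}\Psi(u)\quad(t>0).
\end{equation}
If $\kappa=0$, then $\Psi(u)$ is simply the maximum of $u$ on $W_0$.

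\subsection{Smoothness of the Maximum}

It is known that definable optimization problems behave smoothly under a generic linear perturbation \cite{BDL,DIL}. Here only the perturbation $s\cdot\theta$ is generic, whereas we must differentiate in another direction $g$, uniformly in $h$. The following lemma shows that a small perturbation by $g$ can be compensated by a change of $s$, so that the maximizer does not move. This resembles the method of characteristics for Hamilton--Jacobi equations.

\begin{Lemma}\label{lem:contact}
Let $D$ and $g$ be continuous functions on $W$ such that $D\ge0$, $D(w_*)=0$, and $|g(w)-g(w')|\le|\theta(w)-\theta(w')|$ for all $w,w'$. Put
\[
M(t,z)=\max_W(-D+t\cdot\theta+zg).
\]
Assume that, for some $\rho>0$, the three functions $M(\cdot,0)$ and $M(\cdot,\pm\rho)$ are analytic near the ball $|t|\le2\rho$. Then there exists $b\in\RR^J$ with $|b|\le2$ such that
\[
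|g(w)-g(w_*)-b\cdot(\theta(w)-\theta(w_*))|\le\frac2\rho D(w)\qquad(w\in W).
\]
\end{Lemma}
\noindent(Proof) Subtracting constants from $g$ and $\theta$ changes $M$ by a linear function. So we may assume $g(w_*)=0$ and $\theta(w_*)=0$. Then $M\ge0$ and $M(0,0)=0$.

Let $t_\pm$ minimize $M(\cdot,\pm\rho)$ on the ball $|t|\le2\rho$, and let $w_\pm$ attain the maximum in $M(t_\pm,\pm\rho)$. By differentiability, the gradient of $M(\cdot,\pm\rho)$ at $t_\pm$ is $\theta(w_\pm)$. Minimality gives $t_\pm\cdot\theta(w_\pm)\le t\cdot\theta(w_\pm)$ for every $t$ in the ball, hence $t_\pm\cdot\theta(w_\pm)\le-2\rho|\theta(w_\pm)|$. Therefore
\[
0\le M(t_\pm,\pm\rho)\le-2\rho|\theta(w_\pm)|+\rho|\theta(w_\pm)|\le0 .
\]
In other words, on $W$,
\begin{equation}\label{eq:onesided}
t_\pm\cdot\theta\pm\rho g\le D .
\end{equation}
Put $\bar t=(t_++t_-)/2$. By convexity, $M(c\bar t,0)=0$ for $0\le c\le1$. By analyticity, this also holds for $c=-1$, which means $-\bar t\cdot\theta\le D$. Adding this to eq.~(\ref{eq:onesided}) gives $|\rho g+\frac12(t_+-t_-)\cdot\theta|\le2D$. Take $b=(t_--t_+)/(2\rho)$. (Q.E.D.)

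\vskip3mm
In Lemmas \ref{lem:max}, \ref{lem:laplace}, and \ref{lem:direction}, we fix $u\in\overline H_0$ and $g\in\overline H$. We write $M_h(s,z)$, $\Phi_h(s,z)$, and $\Psi(s,z)$ for the values of the three functionals at $u+s\cdot\theta+zg$, and put
\[
D_{h,s}=M_h(s,0)-u-s\cdot\theta+K/h\ \ge0 .
\]
If $w_*$ is a zero of $D_{h,s}$, then
\begin{equation}\label{eq:Kdiff}
K-K(w_*)=h\bigl\{D_{h,s}+u-u(w_*)+s\cdot(\theta-\theta(w_*))\bigr\}.
\end{equation}

\begin{Lemma}\label{lem:max}
Almost every $s_0\in\RR^J$ has the following properties.\\
(1) There are a neighborhood of $s_0$ and a constant $C$ such that, for $s$ in this neighborhood and small $h$, some $a_h(s)\in\RR$ and $b_h(s)\in\RR^J$ satisfy $|b_h(s)|\le C$ and
\begin{align}
|g-a_h(s)-b_h(s)\cdot\theta|&\le CD_{h,s}\qquad\mbox{on }W,\label{eq:contact}\\
M_h(s-zb_h(s),z)&=M_h(s,0)+za_h(s)\qquad(|z|\le1/C).\label{eq:char}
\end{align}
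(2) For every $r$, $h^{-\gamma}M_h(s,z)$ converges to $\Psi(s,z)$ in $C^r$ on some neighborhood of $(s_0,0)$.
\end{Lemma}
\noindent(Proof) Write $g=g_0+c_0K$ with $g_0\in\overline H_0$. By Lemma \ref{lem:finite}, there is $c>0$ such that both $cg_0$ and $cu$ satisfy the Lipschitz hypothesis of Lemma \ref{lem:contact}. Fix a cube $Q$. By (F2), there is a definable family of thin sets $E_{h,\rho}\supset\partial Q$ outside which the functions
\[
s\mapsto M_h(u+s\cdot\theta+zv),\qquad v\in\{cg_0,cu\},\quad z\in\{0,\rho,-\rho\},
\]
are analytic on $Q$. The limit sets $E_{0,\rho}$ of Lemma \ref{lem:tame} (2) form a definable family of thin sets. By Lemma \ref{lem:tame} (1), the points within distance $4\rho$ of $E_{0,\rho}$ have measure $O(\rho)$. Hence almost every $s_1\in Q$ satisfies $\dist(s_1,E_{0,\rho})>4\rho$ for some $\rho>0$. Countably many of the resulting balls $B=B(s_1,\rho)$ cover almost all of $Q$, so it suffices to treat one of them.

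For small $h$, the ball $B(s_1,4\rho)$ is disjoint from $E_{h,\rho}$. Thus, for every $s\in B$, Lemma \ref{lem:contact} applies to $D=D_{h,s}$, to any zero $w_*$ of it, and to both $cg_0$ and $cu$. Combining the two conclusions with eq.~(\ref{eq:Kdiff}), we obtain eq.~(\ref{eq:contact}) with a bounded $b_h(s)$ and with
\[
a_h(s)=g(w_*)-b_h(s)\cdot\theta(w_*).
\]
By eq.~(\ref{eq:scale}), $|a_h(s)|\le Ch^\gamma$. By (F2), we can select $w_*$ and $b_h(s)$ as definable functions of $(h,s)$. For $|z|\le1/C$, the function $-D_{h,s}+z(g-a_h(s)-b_h(s)\cdot\theta)$ is nonpositive and vanishes at $w_*$. This is eq.~(\ref{eq:char}).

By Lemma \ref{lem:tame} (4), for almost every $s_0\in B$ and every $r$, the functions $h^{-\gamma}M_h(\cdot,0)$, $h^{-\gamma}a_h$, and $b_h$ are bounded in $C^{r+1}$ near $s_0$, uniformly in small $h$. For small $|z|$, the map $s\mapsto zb_h(s)$ is a contraction there. Hence $(s,z)\mapsto(s-zb_h(s),z)$ has an inverse on a neighborhood of $(s_0,0)$ which does not depend on $h$, and the inverses are bounded in $C^{r+1}$. By eq.~(\ref{eq:char}), $h^{-\gamma}M_h$ is bounded in $C^{r+1}$ on this neighborhood. It converges to $\Psi$ pointwise, and therefore in $C^r$. (Q.E.D.)

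\subsection{Posterior Cumulants}

We now show that eq.~(\ref{eq:PhiMclose}) can be differentiated, with an arbitrarily small loss in the power of $h$. We use the following inequality for a $C^m$ function $G$ on $B(s,t)$:
\begin{equation}\label{eq:interp}
|\partial^\mu G(s)|\le C\Bigl(t^{-|\mu|}\sup|G|+t^{m-|\mu|}\sup|\nabla^mG|\Bigr)\qquad(|\mu|<m).
\end{equation}
It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $m$.

\vskip3mm\noindent
{\bf Definition}. Let $h$ run through a fixed sequence with $0<h_j\le2^{-j}$, and let $s_0\in\RR^J$. For functions $G_h(s)$, we write $G_h\prec h^a$ at $s_0$ if the following holds for every $\epsilon>0$ and every $r$. For all small $h$ in the sequence, $G_h$ is $C^r$ on $B(s_0,h^\epsilon)$, and its derivatives of orders $0,\dots,r$ are bounded there by $h^{a-\epsilon}$.

\vskip3mm
This relation is preserved by sums and derivatives, and the exponents add under products. It also has the following property.

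\vskip2mm\noindent
($*$) Suppose that $G_h\prec h^{a'}$ for some real $a'$, and that, for every $\epsilon>0$, we have $|G_h|\le h^{a-\epsilon}$ on $B(s_0,h^\epsilon)$ for small $h$. Then $G_h\prec h^a$.

\vskip2mm\noindent
Indeed, given $\epsilon$ and $r$, put $\epsilon'=\epsilon/(r+2)$ and use eq.~(\ref{eq:interp}) with $t=h^{\epsilon'}/2$. On $B(s_0,h^\epsilon)$, the derivatives up to order $r$ are bounded by $C(h^{a-(r+1)\epsilon'}+h^{a'+(m-r-1)\epsilon'})$. For a large $m$, this is at most $h^{a-\epsilon}$.

\begin{Lemma}\label{lem:laplace}
Let $\chi$ be a $C^\infty$ function near $W$ which is positive on $W$, and put
\[
I_h(s)=\int_W\exp(-\beta D_{h,s}/h)\,\chi\varphi\,dw .
\]
Then $\log I_h\prec1$ at almost every $s_0$.
\end{Lemma}
\noindent(Proof) We approximate $I_h$ by a short sum of positive definable functions. The use of Taylor polynomials on small boxes follows Yomdin \cite{Yomdin}.

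It suffices to treat a fixed cube $Q$, a fixed $r\ge1$, and a fixed $\epsilon\in(0,1)$. By Lemma \ref{lem:energy}, $h^{C_0}\le I_h\le C$ on $Q$ for some $C_0>0$. Choose $A$, $\delta>0$, and an integer $m$ such that
\[
A=2r(C_0+r+2),\qquad4(r+1)(d+3)\delta<\epsilon,\qquad m\delta\ge A+1 .
\]
Extend $\chi\varphi$ from $W$ to a smooth function on $\RR^d$ with compact support. Cover $W\times[0,(A+1)\log(1/h)]$ by at most $h^{-(d+2)\delta}$ disjoint boxes $Q_\nu\subset\RR^d\times[0,\infty)$ of side $h^\delta$. On $Q_\nu$, a Taylor polynomial $P_\nu(w,t)$ of degree less than $m$ approximates $\chi(w)\varphi(w)e^{-t}$ within $O(h^{A+1})$. For $w\in W$ the latter function is nonnegative, so $|P_\nu|$ is an equally good approximation. Put
\[
I_{h,\nu}(s)=h^{A+1}+\int_W(1_{Q_\nu}|P_\nu|)\bigl(w,\beta D_{h,s}(w)/h\bigr)\,dw,\qquad
\tilde I_h=\sum_\nu I_{h,\nu}.
\]
The part of $W$ not covered contributes $O(h^{A+1})$ to $I_h$. Hence $|I_h-\tilde I_h|\le h^A$ on $Q$.

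Regard $h$, the added constant, the box, and the coefficients of $P_\nu$ as parameters. By (F3), all functions $\log I_{h,\nu}$ belong to a single definable family. They are bounded by $C\log(1/h)$. Let $E_{h,\nu}$ be the thin sets of Lemma \ref{lem:tame} (3) for order $r+1$, and put $\varrho=h^{(d+3)\delta}$. By Lemma \ref{lem:tame} (1), the points within distance $2\varrho$ of $\bigcup_\nu E_{h,\nu}$ have measure $O(h^\delta)$, which is summable along the sequence. By the Borel--Cantelli lemma, almost every $s_0\in Q$ is not such a point for small $h$.

For such $s_0$, we have $|\partial^\mu\log I_{h,\nu}|\le C\varrho^{-|\mu|}\log(1/h)$ on $B(s_0,\varrho)$, and consequently $|\partial^\mu I_{h,\nu}|\le\varrho^{-2|\mu|}I_{h,\nu}$. Summing over $\nu$,
\begin{equation}\label{eq:relative}
|\partial^\mu\tilde I_h|\le\varrho^{-2|\mu|}\tilde I_h\qquad\mbox{on }B(s_0,\varrho),\quad|\mu|\le r+1 .
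\end{equation}

We may also assume that Lemma \ref{lem:max} (2) holds at $s_0$. Differentiation under the integral then gives $|\nabla^{r+1}I_h|\le Ch^{-r-1}$ near $s_0$. By eq.~(\ref{eq:relative}), the same bound holds for $\tilde I_h$ on $B(s_0,\varrho)$. Apply eq.~(\ref{eq:interp}) to $I_h-\tilde I_h$, with order $r+1$ and $t=h^{A/(2r)}$. On $B(s_0,\varrho/2)$, for $|\mu|\le r$, we obtain
\[
|\partial^\mu(I_h-\tilde I_h)|\le C\bigl(h^{A/2}+h^{A/(2r)-r-1}\bigr)\le h^{C_0}\le I_h .
\]
Thus $|\partial^\mu I_h|\le3\varrho^{-2|\mu|}I_h$, and $|\partial^\mu\log I_h|\le C\varrho^{-2r}\le h^{-\epsilon}$ on this ball. The ball contains $B(s_0,h^\epsilon)$. (Q.E.D.)

\begin{Lemma}\label{lem:direction}
For every $k\ge0$, as $h\to0$,
\[
h^{-\gamma}\,\partial_z^k\Phi_h(s,0)\to\partial_z^k\Psi(s,0)
\]
in Lebesgue measure on each bounded set of $s$.
\end{Lemma}
\noindent(Proof) Every sequence tending to zero has a subsequence with $h_j\le2^{-j}$. So it suffices to prove convergence almost everywhere along such a sequence. Choose $c$ with $g+c>0$ on $W$. Fix $s_0$ at which Lemma \ref{lem:max} holds, and at which Lemma \ref{lem:laplace} holds for all $\chi=(g+c)^m$, $m=0,1,2,\dots$. Put
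\[
R_h(s,z)=\Phi_h(s,z)-M_h(s,z),\qquad R_{h,k}(s)=\partial_z^kR_h(s,0).
\]
We prove by induction on $k$ that
\begin{equation}\label{eq:Rk}
R_{h,k}\prec h .
\end{equation}
Since $\gamma<1$, this and Lemma \ref{lem:max} (2) imply the assertion at $s_0$.

For $k=0$, we have $R_{h,0}=(h/\beta)\log I_h$ with $\chi=1$, so eq.~(\ref{eq:Rk}) is Lemma \ref{lem:laplace}. Let $k\ge1$. Each moment of $g+c$ under the distribution proportional to $\exp(-\beta D_{h,s}/h)\varphi$ is bounded, and its logarithm is $\prec1$ by Lemma \ref{lem:laplace}. Hence the moments themselves are $\prec1$, and so are the cumulants of $g$. Together with Lemma \ref{lem:max} (2), this gives the rough bound
\begin{equation}\label{eq:rough}
R_{h,k}\prec h^{1-k}.
\end{equation}

Now fix $s$ near $s_0$, and treat $a=a_h(s)$ and $b=b_h(s)$ as constants. By eq.~(\ref{eq:char}), for small $z$,
\[
R_h(s-zb,z)=\frac h\beta\log\int\exp\Bigl(\frac\beta h\bigl\{-D_{h,s}+z(g-a-b\cdot\theta)\bigr\}\Bigr)\varphi\,dw .
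\]
Differentiate $k$ times at $z=0$. The right side becomes $(\beta/h)^{k-1}$ times the $k$th cumulant of $g-a-b\cdot\theta$. A cumulant is bounded by a constant times the absolute moment of the same order. By eq.~(\ref{eq:contact}) and Lemma \ref{lem:energy}, we obtain, uniformly for $s$ near $s_0$,
\[
R_{h,k}(s)+\sum_{j=1}^k\binom kj(-1)^j\,\nabla^jR_{h,k-j}(s)[b^j]=O\bigl(h\log^k(1/h)\bigr).
\]
The vector $b$ is bounded, and the induction hypothesis applies to each term of the sum. Hence, for every $\epsilon>0$, $|R_{h,k}|\le h^{1-\epsilon}$ on $B(s_0,h^\epsilon)$ for small $h$. Property ($*$) and eq.~(\ref{eq:rough}) now give eq.~(\ref{eq:Rk}). (Q.E.D.)

\vskip3mm
The directions $\ell_{X_i}$ depend on the sample, and $\xi_n$ is only close to $\xi$. We therefore need convergence which is uniform in the direction and stable under small shifts. For a $k$-linear form on $H$, $\|\cdot\|$ denotes the operator norm.

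\begin{Lemma}\label{lem:uniform}
For each $k\ge0$, there is a bounded symmetric $k$-linear form $T_k$ on $H$, which is a measurable function of $\xi$, such that
\begin{equation}\label{eq:uniform}
\sup_{v\in H,\ \|v\|\le h^{2/3}}\bigl\|h^{-\gamma}\nabla^k\Phi_h(\xi+v)-T_k\bigr\|\to0
\end{equation}
in probability as $h\to0$. For each $g\in H$, almost surely,
\begin{equation}\label{eq:Tk}
T_k[g^k]=\frac{d^k}{dz^k}\Psi(\xi+zg)\Big|_{z=0}.
\end{equation}
\end{Lemma}
\noindent(Proof) First, we consider $v=0$. The case $k=0$ is eq.~(\ref{eq:PhiMclose}), so let $k\ge1$. Condition on $\xi'$ in eq.~(\ref{eq:split}), and apply Lemma \ref{lem:direction} with $u=\xi'$. For each fixed $g\in\overline H$, it shows that $h^{-\gamma}\nabla^k\Phi_h(\xi)[g^k]$ converges in probability to the right side of eq.~(\ref{eq:Tk}). Thus
\[
P_{h,h'}(g)=h^{-\gamma}\nabla^k\Phi_h(\xi)[g^k]-h'^{-\gamma}\nabla^k\Phi_{h'}(\xi)[g^k]
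\]
tends to zero in probability as $h,h'\to0$.

Let $G=\sum_jZ_j'v_j$, where $\{v_j\}$ is an orthonormal basis of $H$ and the $Z'_j$ are standard normal variables, independent of each other and of $\xi$. Since the inclusion $H\subset\overline H$ is Hilbert--Schmidt, the series converges in $\overline H$ almost surely, and its law does not depend on the basis. By dominated convergence, $P_{h,h'}(G)\to0$ in probability.

For a unit vector $g\in H$, we can write $G=Zg+G'$ in law, where $Z$ is standard normal and independent of $G'$. Given $\xi$ and $G'$, the value $P_{h,h'}(Zg+G')$ is a polynomial in $Z$ of degree at most $k$, whose coefficient of $Z^k$ is $P_{h,h'}(g)$. If this coefficient is nonzero, then with probability at least $1/2$, $Z$ is at distance at least $1/(2k)$ from all $k$ complex roots. Therefore, for $x>0$,
\[
\PP\Bigl(\sup_{g\in H,\,\|g\|=1}|P_{h,h'}(g)|>x\Bigr)\le2\,\PP\bigl(|P_{h,h'}(G)|>(2k)^{-k}x\bigr)\to0 .
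\]
By polarization, $h^{-\gamma}\nabla^k\Phi_h(\xi)$ is Cauchy in probability in the operator norm. These variables are continuous functions of $\xi$, hence separably valued, and so they have a limit $T_k$. It satisfies eq.~(\ref{eq:Tk}).

Second, we derive a rough bound at $\xi+v$. In this step, constants may depend on $\xi$. Let $D=M_h(\xi)-\xi+K/h$, and let $w_*$ be a zero of $D$. By Lemma \ref{lem:max} (2), almost surely, the function $t\mapsto M_h(\xi+t\cdot\theta)$ has bounded second derivatives on a fixed ball about $t=0$, uniformly in small $h$. Its gradient at zero is $\theta(w_*)$. Hence, on this ball and for all $w\in W$,
\[
-D(w)+t\cdot\theta(w)\le M_h(\xi+t\cdot\theta)-M_h(\xi)\le t\cdot\theta(w_*)+C|t|^2 .
\]
Taking $|t|=h^{1/2}$ gives $|\theta-\theta(w_*)|\le Ch^{1/2}(1+D/h)$. By Lemma \ref{lem:finite} and eq.~(\ref{eq:Kdiff}),
\begin{equation}\label{eq:width}
|g-g(w_*)|\le C\|g\|h^{1/2}(1+D/h)\qquad(g\in H).
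\end{equation}
If $\|v\|\le h^{2/3}$, then $U=(\beta/h)(D-v+v(w_*))$ satisfies $|U-\beta D/h|\le Ch^{1/6}(1+D/h)$. So Lemma \ref{lem:energy} applies to the distribution defined by $\xi+v$. Bounding cumulants by the moments of the left side of eq.~(\ref{eq:width}), we obtain
\begin{equation}\label{eq:crude}
\|\nabla^m\Phi_h(\xi+v)\|\le C h^{1-m/2}\log^m(1/h)\qquad(m\ge2,\ \|v\|\le h^{2/3}).
\end{equation}

Finally, let $m=3k+6$. Taylor's formula and eq.~(\ref{eq:crude}) give
\begin{align*}
\|\nabla^k\Phi_h(\xi+v)-\nabla^k\Phi_h(\xi)\|\le{}&\sum_{j=1}^{m-1}h^{2j/3}\|\nabla^{k+j}\Phi_h(\xi)\|\\
&+Ch^{1-k/2+m/6}\log^{k+m}(1/h).
\end{align*}
The sum is $O_p(h^{\gamma+2/3})$ by the first step, and the power of $h$ in the last term is two. This proves eq.~(\ref{eq:uniform}). (Q.E.D.)

\subsection{Bayes Cross-validation and WAIC}

\noindent{\bf Definition}. For $k=2,3,4$, with $X$ independent of $\xi$, we put
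\begin{equation}\label{eq:yk}
y_k=\beta^{1-k}\,\EE_X\Bigl[\frac{d^k}{dz^k}\Psi(\xi+z\eta_X)\Big|_{z=0}\Bigr].
\end{equation}

\vskip2mm
By eqs.~(\ref{eq:homog}) and (\ref{eq:Tk}) and Fubini's theorem, $y_k=\beta^{1-k}\EE_X[T_k[\ell_X^k]]$ almost surely. In particular, $y_k$ is a well-defined and finite function of $\xi$.

\begin{Theorem}\label{thm:1}
Assume (1), (2), and (3). Let $0<\beta<\infty$, let $\kappa$ be admissible, and put $\tau=1/(2-\kappa)$. Then, jointly in law,
\begin{equation}\label{eq:Ylimit}
n^{\tau+(k-2)/2}\,Y_k(n)\to y_k\qquad(k=2,3,4).
\end{equation}
The two criteria have the expansions
\begin{align*}
C_vL(n)&=-Y_1(n)+\frac{2\beta-1}2Y_2(n)-\frac{3\beta^2-3\beta+1}6Y_3(n)+O_p(n^{-1-\tau}),\\
\WAIC(n)&=-Y_1(n)+\frac{2\beta-1}2Y_2(n)-\frac16Y_3(n)+O_p(n^{-1-\tau}),
\end{align*}
and their difference satisfies, in law,
\begin{align}
n^{\tau+1/2}\bigl(C_vL(n)-\WAIC(n)\bigr)&\to\frac{\beta-\beta^2}2\,y_3,\label{eq:diff3}\\
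n^{\tau+1}\bigl(C_vL(n)-\WAIC(n)\bigr)&\to\frac1{12}\,y_4\qquad\mbox{if }\beta=1.\label{eq:diff4}
\end{align}
\end{Theorem}
\noindent(Proof) Put $h=n^{-1/2}$, and use the coupling of Lemma \ref{lem:coupling}. The law of $\xi$ does not depend on $n$, so Lemma \ref{lem:uniform} applies and $\|T_k\|=O_p(1)$. By eq.~(\ref{eq:PhiM}),
\begin{equation}\label{eq:cgf}
\log\EE_w[e^{\alpha\ell_x}]=\frac\beta h\Bigl\{\Phi_h\Bigl(\xi_n+\frac{\alpha h}\beta\ell_x\Bigr)-\Phi_h(\xi_n)\Bigr\}.
\end{equation}
Since $\log p(x|w)=\log p(x|w_0)+\ell_x(w)$, it follows that, for $k\ge2$,
\[
F^{(k)}(\alpha)=\Bigl(\frac h\beta\Bigr)^{k-1}\frac1n\sum_{i=1}^n\nabla^k\Phi_h\Bigl(\xi_n+\frac{\alpha h}\beta\ell_{X_i}\Bigr)[\ell_{X_i}^k].
\]
The eighth moment bound gives $\max_i\|\ell_{X_i}\|=O_p(n^{1/8})$. Thus, with probability tending to one, all arguments of $\nabla^k\Phi_h$ with $|\alpha|\le1+\beta$ lie within $h^{2/3}$ of $\xi$. By Lemma \ref{lem:uniform}, uniformly for these $\alpha$,
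\[
F^{(k)}(\alpha)=\beta^{1-k}h^{k-1+\gamma}\Bigl\{\frac1n\sum_{i=1}^nT_k[\ell_{X_i}^k]+o_p(1)\Bigr\}\qquad(k=2,3,4).
\]
The tensor $\ell_X^{\otimes k}$ is an integrable element of the $k$th projective tensor power of $H$, which is a separable Banach space. The law of large numbers in that space \cite{LT} gives
\[
\sup_{\|T\|\le1}\Bigl|\frac1n\sum_{i=1}^nT[\ell_{X_i}^k]-\EE_X[T[\ell_X^k]]\Bigr|\to0
\]
in probability. Hence the dependence between $T_k$ and the sample is harmless, and
\begin{equation}\label{eq:Fk}
\sup_{|\alpha|\le1+\beta}\bigl|n^{\tau+(k-2)/2}F^{(k)}(\alpha)-y_k\bigr|=o_p(1)\qquad(k=2,3,4).
\end{equation}
This proves eq.~(\ref{eq:Ylimit}). It also shows that, for $|\alpha|\le1+\beta$,
\[
F(\alpha)=\sum_{k=1}^4\frac{\alpha^k}{k!}Y_k(n)+o_p(n^{-1-\tau}).
\]
Substitution into eq.~(\ref{eq:identities}) yields the two expansions, and
\begin{equation}\label{eq:difference}
C_vL(n)-\WAIC(n)=\frac{\beta-\beta^2}2Y_3(n)+\frac{1+\beta^4-(1-\beta)^4}{24}Y_4(n)+o_p(n^{-1-\tau}).
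\end{equation}
Equations (\ref{eq:diff3}) and (\ref{eq:diff4}) follow. (Q.E.D.)

\vskip3mm
The number $\kappa=0$ is always admissible, and some $\kappa>0$ is admissible when the optimal density is unique. This gives the following statement, in which no exponent appears.

\begin{Corollary}\label{cor:main}
Assume only (1), (2), and (3). If $\beta=1$, then
\[
C_vL(n)=\WAIC(n)+O_p(n^{-3/2}).
\]
For arbitrary $\beta$, the difference is $O_p(1/n)$, and it is $o_p(1/n)$ if the optimal density is unique.
\end{Corollary}

\noindent{\bf Remark.} The formal substitution $\kappa=\tau=1$ in Theorem \ref{thm:1} gives the orders $n^{-3/2}$ and $n^{-2}$ proved in \cite{W2010}. That paper treats the endpoint $\kappa_*=1$, and Theorem \ref{thm:1} treats every other value of $\kappa_*$.

\subsection{Generalization Error and Cross-validation Error}

We next determine what replaces the relation $B_g(n)+C_v(n)=2\lambda/n+o_p(1/n)$.

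\begin{Theorem}\label{thm:2}
Under the assumptions of Theorem \ref{thm:1}, jointly in law with eq.~(\ref{eq:Ylimit}),
\begin{align*}
n^\tau B_g(n)&\to(2\tau-1)\Psi(\xi)-\frac12y_2,\\
n^\tau C_v(n)&\to-\Psi(\xi)+\frac{2\beta-1}2y_2 .
\end{align*}
In particular, for $\beta=1$,
\begin{equation}\label{eq:sum}
n^\tau\bigl(B_g(n)+C_v(n)\bigr)\to-2(1-\tau)\Psi(\xi)\le0 .
\end{equation}
If $\kappa=\kappa_*$, then $\Psi(\xi)>0$ with positive probability.
\end{Theorem}
\noindent(Proof) We keep $h=n^{-1/2}$ and the coupling, and note that $h^{1+\gamma}=n^{-\tau}$. By Lemma \ref{lem:energy}, eq.~(\ref{eq:PhiMclose}), and Lemma \ref{lem:uniform} with $k=0$,
\begin{equation}\label{eq:meanenergy}
\EE_w[\xi_n-K/h]=M_h(\xi_n)+O_p(h\log(1/h))=h^\gamma\{\Psi(\xi)+o_p(1)\}.
\end{equation}
Since $Y_1(n)+L_n=h\,\EE_w[\xi_n-K/h]$, the limit of $C_v(n)$ follows from the expansion in Theorem \ref{thm:1} and eq.~(\ref{eq:Fk}).

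The convex functions $t\mapsto h^{-\gamma}\Phi_h(t\xi)$ converge pointwise on $t>0$ to $t^{2\tau}\Psi(\xi)$, by eqs.~(\ref{eq:PhiMclose}) and (\ref{eq:homog}). Hence their derivatives at $t=1$ converge to $2\tau\Psi(\xi)$. By Lemma \ref{lem:uniform} with $k=1$,
\[
\EE_w[\xi_n]=\nabla\Phi_h(\xi_n)[\xi_n]=\nabla\Phi_h(\xi)[\xi]+o_p(h^\gamma)=h^\gamma\{2\tau\Psi(\xi)+o_p(1)\}.
\]
Subtracting eq.~(\ref{eq:meanenergy}), we obtain
\begin{equation}\label{eq:EK}
n^\tau\EE_w[K]=(2\tau-1)\Psi(\xi)+o_p(1).
\end{equation}
Now put $r_n(x)=\log\EE_w[e^{\ell_x}]-\EE_w[\ell_x]$, so that $B_g(n)=\EE_w[K]-\EE_X[r_n(X)]$. Uniformly for $\|\ell_x\|\le n^{1/7}$, Taylor's formula in eq.~(\ref{eq:cgf}) and Lemma \ref{lem:uniform} give
\[
n^\tau r_n(x)=\frac1{2\beta}T_2[\ell_x^2]+o_p(1)\|\ell_x\|^2 .
\]
For the other $x$, we use $|r_n(x)|\le C\|\ell_x\|$. By the eighth moment bound, their contribution to $\EE_X[r_n(X)]$ is $O(1/n)=o(n^{-\tau})$. Thus $n^\tau\EE_X[r_n(X)]=y_2/2+o_p(1)$. Together with eq.~(\ref{eq:EK}), this gives the limit of $B_g(n)$.

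Finally, let $\kappa=\kappa_*<1$. By eq.~(\ref{eq:S}), there are $c>0$ and points $w_h$ with $K(w_h)\le h^{2\tau}$ and $\sigma^2(w_h)\ge ch^{2\gamma}$. Then $h^{-\gamma}M_h(\xi)\ge h^{-\gamma}\xi(w_h)-1$, where $h^{-\gamma}\xi(w_h)$ is a centered normal variable with variance at least $c$. The probability of $h^{-\gamma}M_h(\xi)\ge1$ is therefore bounded away from zero, and so $\PP(\Psi(\xi)\ge1)>0$. (Q.E.D.)

\begin{Corollary}
Let $\beta=1$. If eq.~(\ref{eq:rfv}) fails, then $n(B_g(n)+C_v(n))$ is not bounded in probability.
\end{Corollary}

Thus the variance condition plays different roles in the two theorems of \cite{W2010}. The equivalence of cross-validation and WAIC at $\beta=1$ holds without it, whereas the $2\lambda/n$ law fails in every model that violates it.

\section{Discussion}

We discuss the sharpness of the orders, the role of the inverse temperature, and the scope of the results.

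\subsection{Sharpness of the Orders}

For each rational $\kappa\in[0,1)$, we give a model with $\kappa_*=\kappa$ in which $y_3$ and $y_4$ are not identically zero. Let
\[
p(x|w)=\frac1{2\pi}\exp\Bigl(-\frac12|x-m(w)|^2\Bigr)\qquad(x\in\RR^2),
\]
where $m$ is an analytic curve and the prior is uniform on an interval. Let the true coordinates $X^{(1)},X^{(2)}$ be independent, with mean zero, variance one, and finite eighth moments, and let $X^{(2)}$ be normal. Put $c_k=\EE_X[(X^{(1)})^k]$. In both examples $w_0=0$, and
\[
K(w)=\frac{|m(w)|^2-1}{2},\quad\eta_x(w)=x\cdot(m(w)-m(0)),\quad\xi(w)=Z\cdot(m(w)-m(0)),
\]
where $Z=(Z_1,Z_2)$ is standard normal. Replacing $\xi$ by $\xi+z\eta_x$ amounts to replacing $Z$ by $Z+zx$.

\vskip3mm\noindent
{\bf Example 1} ($\kappa_*=0$). Let $m(w)=(\cos w,\sin w)$ on $W=[0,2\pi]$. Every parameter is optimal, and $\Psi(\xi)=|Z|-Z_1$. Suppose first that $X$ is standard normal and $\beta=1$. With $\Delta$ the Laplacian in $Z$, we have $y_2=\Delta|Z|=|Z|^{-1}$ and $y_4=3\Delta^2|Z|=3|Z|^{-3}$. Hence, in law,
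\begin{equation}\label{eq:circle}
n^{3/2}\bigl(C_vL(n)-\WAIC(n)\bigr)\to\frac1{4|Z|^3}.
\end{equation}
If instead $c_3\ne0$, then $y_3=\beta^{-2}c_3\,\partial_1^3|Z|$, and
\begin{equation}\label{eq:skew}
n\bigl(C_vL(n)-\WAIC(n)\bigr)\to\frac{3(\beta-1)c_3}{2\beta}\cdot\frac{Z_1Z_2^2}{|Z|^5}.
\end{equation}
So neither $O_p(n^{-3/2})$ nor $O_p(1/n)$ in Corollary \ref{cor:main} can be improved.

\vskip3mm\noindent
{\bf Example 2} ($0<\kappa_*<1$). For integers $0<a<b$, let
\[
m(w)=\bigl(w^a,\sqrt{1-w^{2a}+w^{2b}}\bigr),\qquad W=[0,1/2].
\]
The curve with $a=1$ and $b=2$ is the one studied in \cite{Wren}. We have $K(w)=w^{2b}/2$ and $\xi(w)=Z_1w^a+O(w^{2a})$, so that $\kappa_*=a/b$. With $\kappa=\kappa_*$, the substitution $w^a=h^\gamma t$ gives
\[
\Psi(\xi)=\max_{t\ge0}\Bigl(Z_1t-\frac12t^{2/\kappa}\Bigr)=A_\kappa\max\{Z_1,0\}^{2\tau},
\]
where $A_\kappa>0$. On the event $Z_1>0$,
\[
y_k=\beta^{1-k}c_kA_\kappa\,(2\tau)(2\tau-1)\cdots(2\tau-k+1)\,Z_1^{2\tau-k}.
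\]
Since $1<2\tau<2$, $y_4$ is nonzero on this event, and so is $y_3$ if $c_3\ne0$.

\subsection{Inverse Temperature}

Under the relatively finite variance, the difference between the two criteria is $o_p(1/n)$ at every temperature. Corollary \ref{cor:main} and eq.~(\ref{eq:skew}) show that $\beta=1$ is the only inverse temperature at which this holds for all models and true distributions satisfying (1), (2), and (3). For a tempered posterior, the equivalence is restored by one more term. By eq.~(\ref{eq:difference}),
\[
C_vL(n)=\WAIC(n)+\frac{\beta-\beta^2}2Y_3(n)+O_p(n^{-3/2})
\]
holds under these three assumptions, and $Y_3(n)$ is computed from the same posterior distribution as WAIC.

\subsection{Moments and Expectation Values}

Example 1 also shows why the moment method of \cite{W2010} cannot give Corollary \ref{cor:main}. By Jensen's inequality, the sample average of the fourth central posterior moments of $\log p(X_i|w)$ is at least $Y_2(n)^2$, which has order $1/n$. The fourth cumulant is smaller by a factor of order $\sqrt n$.

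Our results are statements in probability and in law, and they cannot in general be strengthened to bounds in mean. The limit in eq.~(\ref{eq:circle}) has infinite expectation, so that $n^{3/2}\EE[|C_vL(n)-\WAIC(n)|]\to\infty$ in that example by Fatou's lemma. We do not study the bias of WAIC here.

\subsection{Geometry of the Limit}

The functional $\Psi$ is determined by $K$ on $W$, and the law of $\xi$ by the covariance of the log density ratio. The limits in Theorems \ref{thm:1} and \ref{thm:2} therefore depend on the prior only through its support. This differs from the case $\kappa_*=1$, where the zeros of the prior affect the leading term through $\lambda$. When $\kappa_*<1$, the logarithm of the maximum likelihood ratio is of order $n^{1-\tau}$, and the volume factor, whose logarithm is $O(\log n)$, does not appear at this scale.

The limits may vanish in particular models. For instance, if there are finitely many optimal densities and $\kappa=0$, then $\Psi$ is piecewise linear and $y_2=y_3=y_4=0$. In that case, Theorem \ref{thm:1} gives upper bounds rather than exact orders.

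\section{Conclusion}

For analytic models on a compact parameter set, the strict Bayes cross-validation loss and WAIC differ by $O_p(n^{-3/2})$, whether or not the optimal density is unique and the variance is relatively finite. Each variance exponent $\kappa<1$ gives the order $n^{-1-1/(2-\kappa)}$, which is the best possible for that exponent. The limit laws of this difference, of the generalization error, and of the cross-validation error are determined by a scaled maximum of a Gaussian process and its derivatives.

\begin{thebibliography}{99}

\bibitem{BM} P. L. Bartlett and S. Mendelson. Empirical minimization. {\it Probability Theory and Related Fields}, 135:311--334, 2006.

\bibitem{BDL} J. Bolte, A. Daniilidis, and A. S. Lewis. Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117.

\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. {\it Illinois Journal of Mathematics}, 44:884--888, 2000.

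\bibitem{vdD} L. van den Dries. {\it Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. {\it Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694.

\bibitem{Gromov} M. Gromov. Entropy, homology and semialgebraic geometry. {\it Ast\'erisque}, 145--146:225--240, 1987.

\bibitem{GM} P. D. Gr\"unwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. arXiv:1605.00252.

\bibitem{Kariya} N. Kariya. Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

\bibitem{LT} M. Ledoux and M. Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.

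\bibitem{NW} S. Nagayasu and S. Watanabe. Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.

\bibitem{Stone} M. Stone. An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. {\it Journal of the Royal Statistical Society, Series B}, 39:44--47, 1977.

\bibitem{W2010} S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. {\it Journal of Machine Learning Research}, 11:3571--3594, 2010. arXiv:1004.2316.

\bibitem{Wren} S. Watanabe. Asymptotic learning curve and renormalizable condition in statistical learning theory. {\it Journal of Physics: Conference Series}, 233:012014, 2010. arXiv:1001.2957.

\bibitem{W2015} S. Watanabe. Bayesian cross validation and WAIC for predictive prior design in regular asymptotic theory. arXiv:1503.07970.

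\bibitem{W2022} S. Watanabe. Recent advances in algebraic geometry and Bayesian statistics. arXiv:2211.10049.

\bibitem{Yomdin} Y. Yomdin. Volume growth and entropy. {\it Israel Journal of Mathematics}, 57:285--300, 1987.

\bibitem{Zhai} A. Zhai. A high-dimensional CLT in ${\cal W}_2$ distance with near optimal convergence rate. {\it Probability Theory and Related Fields}, 170:821--845, 2018. arXiv:1602.05565.

\end{thebibliography}

\end{document}
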